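\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Bobs}{\mathcal B_E}

\title{M\"obius Curves Separate Signed Rank-One Targets:\protect\\
A Short Proof for All Bipartite Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lou, Tian and Liu proved that the loss and gradients of masked rank-one
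least squares, evaluated at one random positive query, almost surely
identify any fixed target that is nonzero on cycle edges. Their masks
are built from bridges, even cycles and theta blocks. We give a short
proof that uses no block structure and solves no polynomial system.
A competitor differs from the target by a rank-deficient matrix.
After the factors of one maximal invertible submatrix are frozen,
the others can move along a real M\"obius curve without changing the
rank, and such a motion cannot preserve the norm. The argument applies
to every bipartite mask, a case those authors left open.
Their finite-grid theorem for cacti follows separately by intersecting
one plane curve with an ellipse, with a constant that is never larger
than theirs.
\end{abstract}

\section{Introduction}

In masked rank-one least squares, the gradients at a query report
weighted row and column sums of the target. The loss adds one number,
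the target's norm. When signs are unrestricted, exponentially many
rank-one arrays can share the same sums. Why should one more number
distinguish the target from all of them? Lou, Tian and Liu
\citep[Theorem~2.2]{lou2026} showed that it almost surely does when
each nontrivial block of the mask is an even cycle or a union of
parallel paths of length three.

A reason can be seen on a single six-cycle. If an array $C=(x_iy_j)$ has
the same gradients as the target $B$, then the masked $3\times3$ matrix
$C-B$ is singular. Freeze $x_1,x_2,y_1,y_2$. The determinant is affine
in each of $x_3$ and $y_3$, so it typically vanishes on a hyperbola in
the $(x_3,y_3)$-plane. The level sets of $\norm C$ in that plane are
ellipses, and no arc of a hyperbola lies on an ellipse. Our proof makes
this observation work for a matrix of any size and rank.

\paragraph{Separation without a witness.}
The proof in \citep[Section~5.6]{lou2026} glues a special query along
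the block--cut forest. It solves the complex cycle and theta systems at
that query and checks the sign of the real energy change on each type
of edge. It then excludes roots at infinity and applies Chevalley's
theorem. We need none of these steps. Our only use of graph structure
is to delete the bridges. What remains is the constant rank theorem,
a dimension count, and the fact that a quadratic with a triple zero
vanishes identically. Two textbook facts about semialgebraic sets
replace Chevalley's theorem. The result, Theorem~\ref{thm:all}, covers
all bipartite masks and so answers the question about arbitrary masks
at the end of \citep[Section~5.6]{lou2026}.

\paragraph{Finite grids without resultants.}
For cactus masks, \citep[Theorem~2.3]{lou2026} also bounds the failure
probability on a finite grid. Its proof forms an iterated resultant for
every set of changed cycles. Theorem~\ref{thm:grid} obtains at least as
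good a bound from B\'ezout's theorem in the plane. For $r$ six-cycles,
the coefficient drops from $4r3^r-2r$ to $3^{r+1}-3$. We do not revisit
the decoding algorithms or the height and hardness results of
\citep{lou2026}.

\paragraph{Relation to identifiability and rigidity.}
The closest work is \citep{lou2026}. We take from it the model and the
reduction to margins and norm. Section~\ref{sec:grid} also uses its
cycle polynomials and its idea of varying the query at a private vertex.
Everything we need from that paper is proved again here.
General identifiability theorems \citep{breiding2023,gesmundo2025}
require independently chosen generic measurements, whereas here one
query determines all of them. The margin equations are the likelihood
equations of a toric model \citep{amendola2019}.
Lemma~\ref{lem:local} is modeled on a standard step in generic global
rigidity, which transfers regularity from a generic configuration to
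an equivalent one \citep{connelly2005,gortler2010}.
The replacement in Lemma~\ref{lem:mobius} is the classical osculating
M\"obius map, or $[1/1]$ Pad\'e approximant \citep{baker1996}.

Section~\ref{sec:model} states the two theorems.
Section~\ref{sec:separation} proves almost-sure identification, and
Section~\ref{sec:grid} proves the grid bound.

\section{Observation model and main results}\label{sec:model}

A \emph{mask} is a finite simple bipartite graph $G=(V,E)$ with $m\geq1$
row vertices $i$ and $n\geq1$ column vertices $j$. It need not be
connected. We regard an array in $\R^E$ as an $m\times n$ matrix that
vanishes outside $E$, with the Frobenius norm. For
$z=(x,y)\in\R^m\times\R^n=\R^V$, put
\[
 \Phi(z)=(x_iy_j)_{ij\in E}.
\]
The set of \emph{targets} is $\Bobs=\Phi(\R^V)$. A query
$q=(u,v)\in\R^V$ is \emph{positive} if all its coordinates are positive,
and \emph{legal} if $\norm u,\norm v\leq1$. With $Q=\Phi(q)$, the
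\emph{complete reply} of a target $B$ is the loss together with its two
gradients:
\begin{equation}
 f_B=\tfrac12\norm{Q-B}^2,\qquad g_u=(Q-B)v,\qquad g_v=(Q-B)^Tu.
 \label{eq:reply}
\end{equation}

\begin{definition}
A positive query is \emph{ambiguous} for $B$ if some
$C\in\Bobs\setminus\{B\}$ gives the same complete reply.
The competitor $C$ may have zero entries and arbitrarily large factors.
\end{definition}

\begin{theorem}[All bipartite masks]\label{thm:all}
Let $G$ be any mask, and let $B\in\Bobs$ be nonzero on every edge that
lies on a cycle. Then some nonzero real polynomial $P_B(u,v)$ vanishes
at every ambiguous query. Consequently, under any absolutely continuous
law on legal positive queries, one complete reply determines $B$ within
$\Bobs$ almost surely.
\end{theorem}

Theorem~2.2 of \citep{lou2026} is the case in which every nontrivial
block of $G$ is an even cycle or a theta block.

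Next let $G$ be a \emph{cactus}, meaning that its simple cycles
$\Gamma_1,\ldots,\Gamma_r$ are edge-disjoint. Let $2k_\ell$ be the length
of $\Gamma_\ell$, and let $d_\ell$ be the largest odd integer not
exceeding $k_\ell$. Put
\[
 D=d_1\cdots d_r,\qquad r_0=\#\{\ell:k_\ell\text{ even}\},\qquad
 r_+=\#\{\ell:d_\ell>1\},
\]
with $D=1$ for a forest.

\begin{theorem}[Cactus grid bound]\label{thm:grid}
Let $G$ be a cactus, and let $B\in\Bobs$ be nonzero on its cycles.
Draw the query coordinates independently, each uniformly from its own
set of $N$ positive numbers. Then the query is ambiguous with
probability at most
\[
 \frac{2r_0+3(D-1)}N.
\]
\end{theorem}

Theorem~2.3 of \citep{lou2026} treats the grid on which $1/(mu_i)$ and
$1/(nv_j)$ range over $\{1,\ldots,N\}$. Its numerator is
$2\sum_{k_\ell\text{ even}}d_\ell+r_+(4D-2)$. This is at least
$2r_0+3(D-1)$, because $d_\ell\geq1$ and because $r_+=0$ forces $D=1$.
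Theorems~\ref{thm:all} and~\ref{thm:grid} therefore contain both main
results of that paper.

\section{Fixed-target separation on arbitrary masks}\label{sec:separation}

If ambiguity were not exceptional, a competitor would vary smoothly over
an open set of queries. We find an arc of a M\"obius curve in that
family, and then let the curve's parameter run over the whole real line.
Throughout, smooth means $C^\infty$ and $\circ$ is the entrywise product.

\subsection{Margins and local uniqueness}

Let $A$ be the unsigned vertex--edge incidence matrix, which sends an
array to its row and column sums. Fix $B$, and for $z\in\R^V$ write
\[
 \Delta(z)=\Phi(z)-B,\qquad
 K(z)=\ker\Delta(z)^T\times\ker\Delta(z)\subseteq\R^V.
\]

\begin{lemma}[Collision equations]\label{lem:collision}
At a positive query $q$, the targets $\Phi(z)$ and $B$ have the same
complete reply if and only if
\begin{equation}
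 q\in K(z)\qquad\text{and}\qquad\norm{\Phi(z)}=\norm B.
 \label{eq:collision}
\end{equation}
The first condition is equivalent to $A(Q\circ\Delta(z))=0$, and it
forces $\Delta(z)$ to vanish on every bridge.
\end{lemma}
\begin{proof}
By \eqref{eq:reply}, the gradients agree exactly when $\Delta v=0$ and
$\Delta^Tu=0$. In that case $\langle Q,\Delta\rangle=u^T\Delta v=0$, so
the losses differ by $\frac12(\norm{\Phi(z)}^2-\norm B^2)$. The row and
column sums of $Q\circ\Delta$ are $u_i(\Delta v)_i$ and
$v_j(\Delta^Tu)_j$, which gives the equivalence. Adding the row sums and
subtracting the column sums on one side of a bridge $e$ leaves
$\pm Q_e\Delta_e=0$.
\end{proof}

\begin{lemma}[Local uniqueness]\label{lem:local}
Suppose $B\in\Bobs$ is nonzero on every edge. Let $z(q)$ be a smooth map
on an open set $\Omega$ of positive queries, with $q\in K(z(q))$
throughout. For all $q_0$ in a dense open subset of $\Omega$, every pair
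$(q,w)$ sufficiently near $(q_0,z(q_0))$ with $q\in K(w)$ satisfies
$\Phi(w)=\Phi(z(q))$.
\end{lemma}
\begin{proof}
Put $\mu=A\Phi$ and $\rho=\rank A$. When $w$ has no zero coordinate,
$d\Phi(w)=\diag(\Phi(w))A^T\diag(w)^{-1}$. By continuity,
$\rank d\mu\leq\rank d\Phi\leq\rho$ everywhere. Call a point
\emph{regular} if $\rank d\mu=\rho$ there. The all-ones point is regular,
since there $d\mu=AA^T$. As $\mu$ is polynomial, the regular points form
a dense open set. On this set $\ker d\mu=\ker d\Phi$. By the constant
rank theorem, each regular point therefore has a neighborhood in which
$\Phi$ is constant on the fibers of $\mu$.

Write $B=\Phi(c)$ with no coordinate of $c$ zero, using the value one at
isolated vertices. By Lemma~\ref{lem:collision}, the condition
$q\in K(w)$ reads $\mu(q\circ w)=\mu(q\circ c)$. In particular,
\[
 \mu(q\circ z(q))=\mu(q\circ c)\qquad(q\in\Omega).
\]
Take any $q_0$ for which $q_0\circ c$ is regular. The right side has
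derivative of rank $\rho$ at $q_0$, so $q_0\circ z(q_0)$ is regular by
the chain rule. The points $q\circ w$ and $q\circ z(q)$ are near it and
have the same image under $\mu$. Hence they have the same image under
$\Phi$. Dividing entrywise by $\Phi(q)$ finishes the proof.
\end{proof}

\subsection{A M\"obius replacement preserves bi-affine relations}

A \emph{M\"obius curve} in $\R^V$ is a curve whose coordinates are
quotients of real polynomials of degree at most one. A polynomial
$\phi(X,Y)$ is \emph{bi-affine} if it has degree at most one in each
variable.

\begin{lemma}[M\"obius replacement]\label{lem:mobius}
Let $\gamma$ be a smooth curve in $\R^V$, each of whose coordinates is
constant or has nonzero derivative at $t=0$. There is a M\"obius curve
$\hat\gamma(t)=\gamma(t)+O(t^3)$ with the same constant coordinates such
that every bi-affine identity $\phi(\gamma_i,\gamma_j)\equiv0$ between
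two coordinates also holds for $\hat\gamma$.
\end{lemma}
\begin{proof}
Replace each nonconstant coordinate $c_0+c_1t+c_2t^2+O(t^3)$ by
\[
 c_0+\frac{c_1t}{1-(c_2/c_1)t},
\]
which has the same expansion to second order. Then
$\phi(\hat\gamma_i,\hat\gamma_j)=O(t^3)$. Clearing the two denominators
gives a polynomial of degree at most two that is $O(t^3)$, so it is zero.
\end{proof}

\subsection{No false branch has constant norm}

We use two standard facts. A projection of a semialgebraic set is
semialgebraic \citep[Theorem~2.2.1]{bcr1998}, and a semialgebraic set is
a finite union of smooth submanifolds
\citep[Proposition~2.9.10]{bcr1998}.

\begin{lemma}[Smooth selection]\label{lem:selection}
Let $S\subseteq\R^V\times\R^V$ be semialgebraic. Either a nonzero
polynomial vanishes on its projection to the first factor, or $S$
contains the graph of a smooth map on a nonempty open set.
\end{lemma}
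\begin{proof}
Write $S$ as a finite union of submanifolds. If the projection is a
submersion at some point of one of them, it has a smooth local section.
Otherwise its image has no interior, by Sard's theorem. The product of
the nonzero polynomials in a description of this semialgebraic image
then vanishes on it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
By Lemma~\ref{lem:collision}, an ambiguous query stays ambiguous when
the bridges are deleted. We may thus assume that $B$ is nonzero on every
edge. Apply Lemma~\ref{lem:selection} to the pairs $(q,z)$ that satisfy
\eqref{eq:collision} with $q$ positive and $\Delta(z)\ne0$. The first
alternative gives $P_B$, whose zero set has measure zero. It remains to
exclude a smooth map $z(q)=(x(q),y(q))$ on a nonempty open set $\Omega$
of positive queries with
\[
 \Delta(z(q))\neq0,\qquad q\in K(z(q)),\qquad\norm{\Phi(z(q))}=\norm B.
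\]

\emph{Freeze a submatrix.}
Let $k\geq1$ be the largest rank of $\Delta(z(q))$ on $\Omega$. Shrink
$\Omega$ so that one $k\times k$ submatrix, with rows $I$ and columns
$J$, is invertible throughout. Fix $i_0\in I$. We may assume that
$x_{i_0}$ is constant: unless it is identically zero, shrink $\Omega$ to
avoid its zeros and replace $(x,y)$ by $(x/x_{i_0},\,x_{i_0}y)$. Shrink
once more so that the conclusion of Lemma~\ref{lem:local} holds at every
point of $\Omega$.

The map $q\mapsto(x_I(q),y_J(q))$ now has rank at most $2k-1$. Near a
point of largest rank it has a connected level manifold $\Sigma$ of
dimension greater than $m+n-2k$. If $\Phi(z(q))$ were constant on
$\Sigma$, then $\Sigma$ would lie in a single space $K(z)$, of dimension
$m+n-2k$. So $\Sigma$ contains a smooth curve $q(t)$ along which
$\Phi(z(q))$ has nonzero derivative. Put $\gamma(t)=z(q(t))$. After
passing to a subinterval and translating $t$, each coordinate of
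$\gamma$ is constant or has nonzero derivative at zero. Let
$\hat\gamma$ be its M\"obius replacement from Lemma~\ref{lem:mobius}.

\emph{The replacement keeps the norm.}
For $i\notin I$ and $j\notin J$, consider the minor of $\Delta$ with
rows $I\cup\{i\}$ and columns $J\cup\{j\}$. With $x_I$ and $y_J$ frozen,
it is bi-affine in $(x_i,y_j)$, because $x_i$ enters only one row and
$y_j$ only one column, each affinely. It vanishes along $\gamma$, and
hence along $\hat\gamma$. The invertible submatrix does not move, and
all its bordering minors vanish, so $\Delta(\hat\gamma(t))$ has constant
rank $k$. The space $K(\hat\gamma(t))$ therefore varies continuously.
The orthogonal projection $\hat q(t)$ of $q(0)$ onto this space tends to
$q(0)$ as $t\to0$. Lemma~\ref{lem:local} now gives
$\Phi(\hat\gamma(t))=\Phi(z(\hat q(t)))$ for small $t$, and so
\begin{equation}
 \sum_{ij\in E}\bigl(\hat\gamma_i(t)\hat\gamma_j(t)\bigr)^2=\norm B^2.
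 \label{eq:sphere}
\end{equation}

\emph{Let the parameter run.}
Equation~\eqref{eq:sphere} is an identity of rational functions, so it
holds for all real $t$ outside a finite set. Each product
$\hat\gamma_i\hat\gamma_j$ is thus bounded on the real line. Its only
possible poles are real, so it has none. It is a bounded polynomial,
hence a constant. But $\Phi(\hat\gamma(t))$ has the same nonzero
derivative at $t=0$ as $\Phi(\gamma(t))$. This is a contradiction.
\end{proof}

\begin{remark}[The hypothesis on the target]
Nonvanishing of $B$ is used only in Lemma~\ref{lem:local}. It cannot
simply be omitted: \citep[Section~6.2]{lou2026} gives a target with zero
cycle entries that is ambiguous on an open set of queries.
\end{remark}

\section{Finite-grid probabilities on cactus masks}\label{sec:grid}

On a cactus we can count the ambiguous values of one query coordinate
directly. Besides Lemma~\ref{lem:collision}, we use two classical bounds.
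By B\'ezout's theorem, plane curves of degrees $a$ and $b$ with no common
component meet in at most $ab$ points. By the Schwartz--Zippel lemma
\citep{schwartz1980}, a nonzero polynomial of degree $a$ vanishes with
probability at most $a/N$ when its variables are independent and each is
uniform on $N$ values.

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Let $C\in\Bobs$ have the same reply as $B$, and put $Z=Q\circ B$.
Orient the edges from rows to columns. By Lemma~\ref{lem:collision},
$Q\circ(C-B)$ is a circulation, hence a combination of simple cycles.
These are edge-disjoint. So $C=B$ on bridges, and
$C_e=B_e\pm t_\ell/Q_e$ on the two alternating matchings
$\Gamma_\ell^\pm$ of $\Gamma_\ell$, for some real $t_\ell$. The
rank-one array $Q\circ C$ has equal products over these two matchings.
Thus $t_\ell$ is a root of
\[
 F_\ell(t)=\prod_{e\in\Gamma_\ell^+}(Z_e+t)
          -\prod_{e\in\Gamma_\ell^-}(Z_e-t),
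\]
and so is zero. This polynomial has degree at most $d_\ell$. Its
coefficient of $t^{d_\ell}$ is $2$ for odd $k_\ell$. For even $k_\ell$
it is $\sum_{ij\in\Gamma_\ell}B_{ij}u_iv_j$, a nonzero quadratic in the
query. Hence, outside an event of probability at most $2r_0/N$, no
$F_\ell$ is the zero polynomial.

Root the block--cut forest and number the cycles in order of depth.
Then each $\Gamma_\ell$ has a vertex $p_\ell$ that lies on no earlier
cycle. Let $\mathcal E_\ell$ be the event that $F_1,\ldots,F_\ell$ are
nonzero and that some competitor with the same reply has $t_\ell$ as its
last nonzero parameter. This event requires two roots of $F_\ell$, so
$d_\ell\geq3$. With $D_\ell=d_1\cdots d_\ell$ and $D_0=1$, we claim that
\begin{equation}
 \Pr(\mathcal E_\ell)\leq2D_\ell/N.\label{eq:one-cycle}
\end{equation}

Fix every query coordinate except the coordinate $h$ at $p_\ell$, and
suppose that $\mathcal E_\ell$ occurs for some $h$. The earlier cycles do
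not involve $h$, and the later ones are unchanged. So the entries of $C$
outside $\Gamma_\ell$ come from a list of at most $D_{\ell-1}$
possibilities, independent of $h$. Fix one of them, and put $t=t_\ell$
and $s=t/h$. The two entries of $C$ on $\Gamma_\ell$ at $p_\ell$ are
nonconstant affine functions of $s$. Its other entries on $\Gamma_\ell$
are nonconstant affine functions of $t$. None of the coefficients depends
on $h$. The equation $\norm C=\norm B$ therefore has the form
\begin{equation}
 \alpha(s-s_0)^2+\beta(t-t_0)^2=\nu,\qquad\alpha,\beta>0.
 \label{eq:ellipse}
\end{equation}
Let $e_\pm\in\Gamma_\ell^\pm$ be the edges at $p_\ell$, and write
$Z_{e_\pm}=h\zeta_\pm$. Dividing $F_\ell(t)=0$ by $h$ gives a second
equation free of $h$:
\begin{equation}
 (\zeta_++s)\prod_{e\in\Gamma_\ell^+\setminus\{e_+\}}(Z_e+t)
 -(\zeta_--s)\prod_{e\in\Gamma_\ell^-\setminus\{e_-\}}(Z_e-t)=0.
 \label{eq:curve}
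\end{equation}
Its left side is a nonzero polynomial, because $F_\ell$ is nonzero for
some $h$. It has degree at most one in $s$. Its total degree is at most
$d_\ell$, since the two terms $st^{k_\ell-1}$ cancel for even $k_\ell$.

If $\nu\leq0$, then \eqref{eq:ellipse} has at most one real solution.
If $\nu>0$, it is an irreducible conic of degree two in $s$, so it is not
a component of \eqref{eq:curve}. In either case there are at most
$2d_\ell$ common real points. A point with $t\neq0$ determines at most
one $h$, since $t=hs$. Thus at most $2d_\ell D_{\ell-1}$ values of $h$
give $\mathcal E_\ell$, which proves \eqref{eq:one-cycle}.

Finally, $d_\ell\geq3$ implies $2D_\ell\leq3(D_\ell-D_{\ell-1})$.
Summing gives $\sum_\ell\Pr(\mathcal E_\ell)\leq3(D-1)/N$, and adding
$2r_0/N$ proves the theorem.
\end{proof}

\section{Conclusion}

Almost-sure identification from one loss does not depend on the shape of
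the mask. Gradient agreement imposes a rank condition whose minors are
affine in each factor separately. A family of false candidates must then
contain a nonconstant arc of a M\"obius curve, and the norm cannot stay
constant along it. On cacti, a similar comparison between an affine
equation and a quadratic one gives the finite-grid bound.

\begin{thebibliography}{9}
\small
\bibitem{amendola2019}
C.~Am\'endola, N.~Bliss, I.~Burke, C.~R. Gibbons, M.~Helmer,
S.~Ho\c{s}ten, E.~D. Nash, J.~I. Rodriguez and D.~Smolkin.
The maximum likelihood degree of toric varieties.
\emph{J. Symbolic Comput.} 92:222--242, 2019.

\bibitem{baker1996}
G.~A. Baker, Jr.\ and P.~Graves-Morris.
\emph{Pad\'e Approximants}, second edition.
Cambridge University Press, 1996.

\bibitem{bcr1998}
J.~Bochnak, M.~Coste and M.-F. Roy.
\emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{breiding2023}
P.~Breiding, F.~Gesmundo, M.~Micha{\l}ek and N.~Vannieuwenhoven.
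Algebraic compressed sensing.
\emph{Appl. Comput. Harmon. Anal.} 65:374--406, 2023.

\bibitem{connelly2005}
R.~Connelly. Generic global rigidity.
\emph{Discrete Comput. Geom.} 33:549--563, 2005.

\bibitem{gesmundo2025}
F.~Gesmundo, A.~Grosdos and A.~Uschmajew.
Identifiability through special linear measurements.
arXiv:2505.24328, 2025.

\bibitem{gortler2010}
S.~J. Gortler, A.~D. Healy and D.~P. Thurston.
Characterizing generic global rigidity.
\emph{Amer. J. Math.} 132:897--939, 2010.

\bibitem{lou2026}
J.~Lou, S.~Tian and P.~Liu.
One loss resolves signed rank-one gradient fibers: exact decoding on
cycle and theta blocks. arXiv:2610.35531, 2026.

\bibitem{schwartz1980}
J.~T. Schwartz.
Fast probabilistic algorithms for verification of polynomial identities.
\emph{J. ACM} 27:701--717, 1980.
\end{thebibliography}

\end{document}
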